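# A sharp sampling condition for empirical spectral processes of state space models with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-normalized empirical spectral process of a Lévy-driven state space model observed at $n$ equidistant times, with distance $\Delta_n\to0$ and $n\Delta_n\to\infty$. The driving process has jumps and a finite fourth moment. The transfer function is square, has relative degree one and has no imaginary zeros. The index functions are real, even and centered. Suppose that the Lévy measure has tails of order $\exp(-y^\alpha)$, $0<\alpha\le2$, up to constants in the exponent, and that $\int_0^1H(\log H)^{2/\alpha+1/2}d\varepsilon<\infty$. We prove that the functional central limit theorem holds for all classes with metric entropy at most $H$ if and only if
$$\frac1{\sqrt n\,\Delta_n}\int_0^1H(\varepsilon)\min\{H(\varepsilon),\log n\}^{2/\alpha-1}d\varepsilon\longrightarrow0 .$$
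Whenever this condition is violated, we construct a uniformly bounded counterexample. For normal inverse Gaussian noise, the classical condition $\int_0^1H^2d\varepsilon<\infty$ is exactly what is needed to cover all schemes with $n\Delta_n^2\to\infty$. Under four moments alone, the self-normalized Grenander–Rosenblatt and Cramér–von Mises statistics diverge, and Bartlett's centered process keeps its Brownian bridge limit if and only if $n\Delta_n^2\to\infty$.

*Keywords:* additive energy, empirical spectral process, goodness-of-fit test, high-frequency sampling, MCARMA process, metric entropy, state space model

## 1 Introduction

Many estimators and tests for stationary time series integrate the periodogram against a weight function. Letting the weight run through a class $\mathcal G$ gives the empirical spectral process. Fasen-Hartmann and Mayer (2022) prove functional central limit theorems for this process in the state space model
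$$dX_t=AX_t\,dt+B\,dL_t,\qquad Y_t=CX_t, \tag{1.1}$$
where $L$ is a Lévy process and $Y$ is observed at a fixed distance. Their result for general classes requires a bound on all cumulants of $L$ and the condition
$$\int_0^1[\log N(\varepsilon,\mathcal G)]^2\,d\varepsilon<\infty \tag{1.2}$$
on the $\mathcal L^2$ covering numbers. They point to a tension between weak assumptions on $L$ and weak assumptions on $\mathcal G$.

Continuous-time models are often fitted to finely sampled data. In this paper, we ask how far such a theorem extends when the sampling distance $\Delta=\Delta_n$ tends to zero. Let $Y$ be $m$-dimensional, let $f^{(\Delta)}$ be the spectral density of $(Y_{t\Delta})_{t\in\mathbb Z}$, and let
$$I_n(\omega)=\frac1{2\pi n}\Big(\sum_{t=1}^nY_{t\Delta}e^{-it\omega}\Big)\Big(\sum_{t=1}^nY_{t\Delta}e^{-it\omega}\Big)^*$$
be the periodogram. Since $f^{(\Delta)}$ changes with $n$, we use the self-normalized process
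$$S_n(g)=\sqrt n\int_{-\pi}^\pi g(\omega)\big[\operatorname{tr}\big(I_n(\omega)f^{(\Delta)}(\omega)^{-1}\big)-m\big]\,d\omega ,$$
which underlies the self-normalized tests of Fasen-Hartmann and Mayer.

Our main result, Theorem 3.2, concerns the models of relative degree one in Assumption A, with the Weibull-type jump tails of Assumption B. For every entropy bound satisfying the integrability condition (3.1), which is weaker than (1.2), it determines exactly which sequences $(\Delta_n)$ are admissible for centered index functions. In particular, for the normal inverse Gaussian (NIG) noise used in their simulations, (1.2) is the optimal entropy condition for the full range $n\Delta_n^2\to\infty$. Outside this range the limit theorem fails already for $g=\cos$.

Condition (1.2) goes back to Dahlhaus (1988). Further functional limit theorems are due to Mikosch and Norvaiša (1997) for linear processes, Bardet et al. (2008) for weakly dependent processes, Dahlhaus and Polonik (2009) for locally stationary processes, and Can et al. (2010) for stable noise. In these papers the law of the noise does not change with $n$. For small $\Delta$, Brockwell et al. (2012) describe the second-order structure of sampled CARMA processes, and Fasen and Fuchs (2013) treat spectral density estimates. Bosserhoff et al. (2026) prove asymptotic normality of an integrated periodogram under renewal sampling. We know of no earlier entropy criterion for $\Delta_n\to0$.

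At high frequency the noise is sparse, so the closest probabilistic results are the sparse Hanson–Wright inequalities of Zhou (2019), He et al. (2024) and Dai et al. (2025). They do not reach our criterion; see Remark 3.6. The additional ingredient is that small sets of jump times have few additive relations. This is an elementary relative of Bourgain's (1989) theorem that a random subset of $\{1,\dots,n\}$ of density $n^{-1/2}$ is a $\Lambda(4)$ set.

Section 2 introduces the models and the function spaces. Section 3 contains the main results, and Section 4 applies them to goodness-of-fit tests. The proofs follow in Section 5, with auxiliary arguments in the Appendix.

### Notation

We write $\lambda=n\Delta^2$, $\ell=\log n$ and $[n]=\{1,\dots,n\}$. The Euclidean and Frobenius norms are $\|\cdot\|$, sequence norms are $\|\cdot\|_p$, and moment norms are $\|\cdot\|_{L^q}$. A star denotes the adjoint. For $g$ on $[-\pi,\pi]$ we put $\widehat g_h=\frac1{2\pi}\int g(\omega)e^{-ih\omega}d\omega$ and $\|g\|_2^2=\sum_h|\widehat g_h|^2$. The positive constants $\mathfrak C,\mathfrak c$ depend only on the model and the entropy bound, and their values vary. All estimates are meant for large $n$.

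## 2 Preliminaries

### 2.1 State space models

Let $A\in\mathbb R^{r\times r}$, $B\in\mathbb R^{r\times m}$ and $C\in\mathbb R^{m\times r}$, and let $X$ be the stationary solution of (1.1).

**Assumption A.**

- (a) $\mathbb EL_1=0$, $\operatorname{Cov}(L_1)=Id_m$, $\mathbb E\|L_1\|^4<\infty$, and the Lévy measure $\nu$ of $L$ is not zero.
- (b) The spectrum of $A$ lies in the open left half-plane. The matrices $CB$ and $C(ix-A)^{-1}B$, $x\in\mathbb R$, are invertible.
- (c) $\Delta_n\to0$ and $n\Delta_n\to\infty$.

**Remark 2.1.** Any invertible covariance of $L_1$ can be absorbed into $B$. Part (b) covers stable multivariate Ornstein–Uhlenbeck processes with invertible $B$, and causal CARMA$(p,p-1)$ processes whose moving average polynomial has no imaginary zeros. It also holds for the three null models simulated by Fasen-Hartmann and Mayer (2022). We show in Section 5.2 that it makes $f^{(\Delta)}$ invertible for small $\Delta$.

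Write $D_t=L_{t\Delta}-L_{(t-1)\Delta}$. We have
$$\mathbb E\|D_1\|^4=\Delta\int\|x\|^4\nu(dx)+O(\Delta^2),\qquad \Delta^{-1}\mathbb P(D_1\in\cdot)\to\nu\ \text{ vaguely on }\mathbb R^m\setminus\{0\}; \tag{2.1}$$
for the second statement see Sato (1999, Corollary 8.9).

### 2.2 Function spaces

Let $\mathcal H$ be the space of real, even, square integrable functions on $[-\pi,\pi]$, and let $\mathcal H_0=\{g\in\mathcal H:\widehat g_0=0\}$. We must work in $\mathcal H_0$, because $S_n(g)$ diverges if $\widehat g_0\ne0$; see Theorem 4.1(a).

The covering number $N(\varepsilon,\mathcal G)$ is the least number of closed $\|\cdot\|_2$-balls of radius $\varepsilon$, centered in $\mathcal G$, that cover $\mathcal G$. An *entropy bound* is a nonincreasing function $H:(0,1]\to[2,\infty)$. We denote by $\mathbb G(H)$ the family of all $\mathcal G\subseteq\mathcal H_0$ with
$$\sup_{g\in\mathcal G}\|g\|_2\le1,\qquad\log N(\varepsilon,\mathcal G)\le H(\varepsilon),\quad0<\varepsilon\le1 .$$

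For totally bounded $\mathcal G$, let $\mathcal C(\mathcal G)$ be the space of uniformly continuous real functions on $\mathcal G$ with the supremum norm. We say that the *functional central limit theorem (FCLT) holds on $\mathcal G$* if
$$S_n\overset{\mathcal D}\longrightarrow S\quad\text{in }\mathcal C(\mathcal G),\qquad S(g)=4\pi\sqrt m\sum_{h\ge1}\widehat g_h\zeta_h ,$$
where the $\zeta_h$ are independent standard normal variables.

## 3 The functional central limit theorem

**Assumption B.** There are $\alpha\in(0,2]$ and $b_1,b_2>0$ such that, for all large $y$,
$$\nu(\|x\|>y)\le e^{-b_1y^\alpha},\qquad\text{and, if }\alpha<2,\qquad\nu(\|x\|>y)\ge e^{-b_2y^\alpha}.$$

**Example 3.1.** Centered NIG, gamma and variance gamma processes with finite variance satisfy Assumption B with $\alpha=1$. Gaussian jumps and bounded jumps satisfy it with $\alpha=2$. The cumulant condition (B2) of Fasen-Hartmann and Mayer (2022) bounds the $2j$-th moments of $\nu$ by $\mathfrak C^j$. It therefore forces bounded jumps.

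For an entropy bound $H$, define
$$\psi_n(u)=u\min\{u,\log n\}^{2/\alpha-1},\qquad\Lambda_n=\frac1{\sqrt n\,\Delta_n}\int_0^1\psi_n(H(\varepsilon))\,d\varepsilon .$$

**Theorem 3.2.** *Let Assumptions A and B hold, and let $H$ be an entropy bound with*
$$\int_0^1H(\varepsilon)\,(\log H(\varepsilon))^{\beta}\,d\varepsilon<\infty,\qquad\beta=\frac2\alpha+\frac12 . \tag{3.1}$$

- *(a) If $\Lambda_n\to0$, the FCLT holds on every $\mathcal G\in\mathbb G(H)$.*
- *(b) If $\Lambda_n\not\to0$, the FCLT fails on some uniformly bounded class $\mathcal G\in\mathbb G(H)$ of continuous functions. If also $n\Delta_n^2\to\infty$, then on this class the finite-dimensional distributions converge, but $(S_n)$ is not tight.*

The form of $\psi_n$ reflects two mechanisms. Two jumps $x,x'$ at lag $h$ contribute a multiple of $\widehat g_h\langle x,x'\rangle/\sqrt\lambda$ to $S_n(g)$. For $u\le\ell$, a class of $e^u$ functions can scan $e^u$ lags and find a product of size $u^{2/\alpha}$. For $u>\ell$, it can instead encode the positions of $k\approx u/\ell$ jumps of size $\ell^{1/\alpha}$. These form about $k^2$ pairs, and a unit vector spread over their lags collects $k\ell^{2/\alpha}$. Part (b) turns these mechanisms into a counterexample. Part (a) shows that there is no further obstruction.

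**Corollary 3.3.** *Let Assumptions A(a), A(b) and B hold with $\alpha<2$, and let $H$ be any entropy bound. The FCLT holds on every $\mathcal G\in\mathbb G(H)$, for every sequence $\Delta_n\to0$ with $n\Delta_n^2\to\infty$, if and only if $\int_0^1H(\varepsilon)^{2/\alpha}d\varepsilon<\infty$.*

For $\alpha=1$ this is condition (1.2). The proof is in the Appendix.

**Example 3.4.** Let $H(\varepsilon)=2\varepsilon^{-\gamma}$ with $0<\gamma<1$. Splitting the integral at $\varepsilon=\ell^{-1/\gamma}$ gives the following thresholds.

| Entropy exponent | $\Lambda_n\to0$ if and only if |
|---|---|
| $\gamma<\alpha/2$ | $\sqrt n\Delta_n\to\infty$ |
| $\gamma=\alpha/2$ | $\sqrt n\Delta_n/\log\log n\to\infty$ |
| $\gamma>\alpha/2$ | $\sqrt n\Delta_n/(\log n)^{2/\alpha-1/\gamma}\to\infty$ |

For small classes, four moments are enough.

**Theorem 3.5.** *Let Assumption A hold.*

- *(a) If $n\Delta_n^2\to\infty$, the FCLT holds on every $\mathcal G\subseteq\mathcal H_0$ with $\int_0^1N(\varepsilon,\mathcal G)^{1/4}d\varepsilon<\infty$.*
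- *(b) If $n\Delta_n^2\not\to\infty$, then $S_n(\cos)$ does not converge in distribution to $S(\cos)$.*

**Remark 3.6.**

(a) For $\alpha\le1$, Dai et al. (2025, Theorem 2) bound general quadratic forms in sparse Weibull-type variables. In our normalization, their bound for the $L^q$ norm contains the term $q^{2/\alpha}/\sqrt\lambda$. For Toeplitz forms, all $\alpha\le2$ and $q$ up to a power of $n$, we replace this term by $\psi_n(q)/\sqrt\lambda$. To do so we discard one event of probability $O(n^{-2})$, which does not depend on the coefficients. This gain makes the upper and lower bounds meet.

(b) Theorem 3.2 is sharp among conditions on covering numbers. It does not characterize individual classes. We do not treat singular $CB$, and we do not determine the admissible $(\Delta_n)$ when (3.1) fails.

## 4 Goodness-of-fit tests

Put $F_n(t)=\int_0^t\operatorname{tr}(I_n(\omega)f^{(\Delta)}(\omega)^{-1})\,d\omega$. The self-normalized Grenander–Rosenblatt and Cramér–von Mises statistics are
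$$\sqrt{n/m}\sup_{t\in[0,\pi]}|F_n(t)-mt|\qquad\text{and}\qquad\frac nm\int_0^\pi(F_n(t)-mt)^2dt . \tag{4.1}$$
For fixed $\Delta$, their limits contain a fourth cumulant correction, which is small in the simulations of Fasen-Hartmann and Mayer (2022). As $\Delta_n\to0$, it dominates. The centering of Bartlett (1955) removes it.

**Theorem 4.1.** *Let Assumption A hold.*

- *(a) For every $g\in\mathcal H$,*
$$\sqrt{\Delta_n}\,S_n(g)\overset{\mathcal D}\longrightarrow\mathcal N\Big(0,(2\pi\widehat g_0)^2\int\|x\|^4\nu(dx)\Big).$$
*Both statistics in (4.1) tend to infinity in probability.*
- *(b) Let $B^\circ$ be a standard Brownian bridge. The convergence*
$$\sqrt{n/m}\,\Big(F_n(t)-\frac t\pi F_n(\pi)\Big)_{t\in[0,\pi]}\overset{\mathcal D}\longrightarrow\big(\sqrt2\,\pi B^\circ_{t/\pi}\big)_{t\in[0,\pi]}$$
*holds in $\mathcal C[0,\pi]$ if and only if $n\Delta_n^2\to\infty$.*

*Proof.* (a) Lemma 5.4(a) below gives
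$$\sqrt\Delta\,S_n(g)=2\pi\widehat g_0\,(n\Delta)^{-1/2}\sum_{t=1}^n(\|D_t\|^2-m\Delta)+o_{\mathbb P}(1).$$
By (2.1), the measures $\Delta^{-1}\|x\|^4\mathbb P(D_1\in dx)$ converge weakly to $\|x\|^4\nu(dx)$. Their tightness and $n\Delta\to\infty$ give Lindeberg's condition, and hence the stated limit. The first statistic in (4.1) is at least $\mathfrak c|S_n(1)|$. By the Cauchy–Schwarz inequality, the second is at least $\mathfrak c\,S_n(\pi-|\cdot|)^2$. Both bounds diverge.

(b) The integrand of $F_n$ is even, so the process equals $S_n(g_t)/\sqrt m$ with $g_t=\frac12(\mathbf 1_{[-t,t]}-t/\pi)$. This class has covering numbers $O(\varepsilon^{-2})$. Moreover, $S(g_t)/\sqrt m=2\sum_h\zeta_h\sin(ht)/h$ is the stated bridge. Thus Theorem 3.5(a) gives sufficiency. Necessity follows from Theorem 3.5(b), because $\int_0^\pi g_t\sin t\,dt=\frac12\cos$. $\square$

## 5 Proofs

We approximate $S_n$ by the white noise process
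$$S_n^\circ(g)=4\pi\sum_{h=1}^{n-1}\widehat g_hG_n(h),\qquad G_n(h)=\lambda^{-1/2}\sum_{t=h+1}^n\langle D_{t-h},D_t\rangle .$$
Section 5.1 provides maximal inequalities, and Section 5.2 controls the approximation error. Sections 5.3 and 5.4 then prove the theorems.

### 5.1 Maximal inequalities for the white noise process

#### 5.1.1 Preliminaries

An *increment* is a real random variable distributed as $\int_0^\Delta\varphi(u)^\top dL_u$, where $\varphi$ is deterministic and $\|\varphi\|\le\mathfrak C$. Under Assumption A, every increment $\xi$ satisfies $\mathbb E\xi=0$ and $\mathbb E\xi^2+\mathbb E\xi^4\le\mathfrak C\Delta$. We call $n$ *critical* if $\lambda\le n^{1/100}$. The next two lemmas are proved in the Appendix.

**Lemma 5.1.** *Let Assumptions A and B hold. With $\mathfrak C$ large, put $M=\mathfrak C\ell^{1/\alpha}$ for critical $n$ and $M=\mathfrak C\ell^{1+1/\alpha}$ otherwise. Then every increment satisfies $\mathbb P(|\xi|>M)\le n^{-4}$. For critical $n$ and even $j\ge2$,*
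$$\mathbb E\big[\xi^j\mathbf 1_{\{|\xi|\le M\}}\big]\le\Delta\big(\mathfrak C\min\{j,\ell\}^{1/\alpha}\big)^j .$$

For $U\subseteq[n]$, let $c_U(h)=\#\{(s,t)\in U^2:t-s=h\}$. The sum $\sum_hc_U(h)^2$ is the *additive energy* of $U$.

**Lemma 5.2.** *Let $\mathcal S$ contain each point of $[n]$ independently with probability at most $n^{-2/5}$. With probability at least $1-2n^{-3}$, every $U\subseteq\mathcal S$ with $|U|\le n^{1/20}$ satisfies $\sum_hc_U(h)^2\le\mathfrak C|U|^2$.*

We also use Dudley's chaining in the following standard form. Let $\Xi$ be a random linear functional of finitely many coordinates of a square summable sequence. Let $\mathcal A$ lie in the ball of radius $\delta\le1$ around zero. If $\log N(\cdot,\mathcal A)\le H$ and $\|\Xi(a)\|_{L^q}\le\phi(q)\|a\|_2$ for all $q\ge2$, with $\phi$ nondecreasing, then
$$\mathbb E\sup_{a\in\mathcal A}|\Xi(a)|\le\mathfrak C\int_0^\delta\phi(H(\varepsilon))\,d\varepsilon . \tag{5.1}$$
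To see this, link each point of a $2^{-j}\delta$-net to a nearest point of the previous net. Then apply $\mathbb E\max_{i\le N}|\Xi_i|\le N^{1/q}\max_i\|\Xi_i\|_{L^q}$ with $q=H(2^{-j}\delta)$. If only $\|\Xi(a)\|_{L^4}\le\|a\|_2$ is known, the choice $q=4$ gives the bound $\mathfrak C\int_0^\delta N(\varepsilon,\mathcal A)^{1/4}d\varepsilon$.

#### 5.1.2 The main estimate

Let $(\xi_t,\eta_t)$, $t\in[n]$, be i.i.d. pairs of increments. For a real square summable sequence $a$, put
$$Q(a)=\lambda^{-1/2}\sum_{s\ne t}a_{t-s}\xi_s\eta_t,\qquad Z(a)=\lambda^{-1/2}\sum_ta_t\xi_t .$$
For every $\lambda>0$, independence gives
$$\mathbb EQ(a)^2\le\mathfrak C\|a\|_2^2,\qquad\mathbb EZ(a)^2\le\mathfrak C\|a\|_2^2/(n\Delta). \tag{5.2}$$

**Proposition 5.3.** *Let Assumption A hold and $\lambda\to\infty$. Let $\mathcal A$, which may depend on $n$, lie in the ball of radius $\delta\le1$ around zero.*

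- *(a) We have $\mathbb E\sup_{\mathcal A}|Q|+\sqrt\lambda\,\mathbb E\sup_{\mathcal A}|Z|\le\mathfrak C\int_0^\delta N(\varepsilon,\mathcal A)^{1/4}d\varepsilon$.*
- *(b) Suppose that Assumption B and (3.1) hold and that $\log N(\cdot,\mathcal A)\le H$. Then*
$$\mathbb E\sup_{\mathcal A}|Q|\le\mathfrak C\Big(\int_0^\delta H(\varepsilon)\,d\varepsilon+\Lambda_n\Big),\qquad\mathbb E\sup_{\mathcal A}|Z|=o(1+\Lambda_n).$$

*Proof.* Set $a_0=0$ in $Q$. Up to a universal factor, $\mathbb E\sup|Q|$ is bounded by the same expression with $(\eta_t)$ replaced by an independent copy (de la Peña and Giné 1999, Theorem 3.1.1). After symmetrization, we may therefore assume that all $2n$ variables are independent and carry independent random signs.

Put $\rho_h=\lambda^{-1}\sum_s\xi_s^2\eta_{s+h}^2$. By the Khintchine–Bonami inequality, the $L^q$ norm of a Rademacher chaos of order $d$ is at most $q^{d/2}$ times its $L^2$ norm. Together with Minkowski's inequality, this gives
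$$\big(\mathbb E_{\rm signs}|Q(a)|^q\big)^{1/q}\le q\Big(\sum_ha_h^2\rho_h\Big)^{1/2},\qquad\|Z(a)\|_{L^q}\le\sqrt{q/\lambda}\,\|\xi_1\|_{L^q}\|a\|_2 . \tag{5.3}$$

(a) We have $\mathbb E\rho_h^2\le\mathfrak C(1+1/\lambda)$. Apply (5.3) and chaining with $q=4$.

(b) By (5.2), the suprema of $Q^2$ and $Z^2$ over the whole unit ball have expectation at most $\mathfrak Cn$. Hence an event of probability $O(n^{-2})$ contributes only $O(n^{-1/2})$ to the expected suprema, and $n^{-1/2}\le\lambda^{-1/2}\le\Lambda_n$. By Lemma 5.1, we may thus replace each variable by zero when its modulus exceeds $M$.

Now (5.1), (5.3) and Lemma 5.1 give
$$\mathbb E\sup_{\mathcal A}|Z|\le o(1)+\mathfrak C\lambda^{-1/2}\int_0^1\sqrt H\min\{H,\ell\}^{1/\alpha}d\varepsilon .$$
Here non-critical $n$ are covered by the first term, since $M/\sqrt\lambda\to0$ along them. The integrand is at most $\psi_n(H)\min\{H,\ell\}^{1/2-1/\alpha}$. For $\alpha=2$ the second term therefore tends to zero. For $\alpha<2$, splitting at $H=H_0$ bounds it by $o(1)+\mathfrak CH_0^{1/2-1/\alpha}\Lambda_n$ for every fixed $H_0$. This proves the claim for $Z$.

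For $Q$, we construct an event $\Omega$ that does not depend on $a$, has $\mathbb P(\Omega^c)=O(n^{-2})$, and satisfies
$$\|Q(a)\mathbf 1_\Omega\|_{L^q}\le\mathfrak C\Big(q+\frac{\psi_n(q)+q(\log q)^\beta}{\sqrt\lambda}\Big),\qquad\|a\|_2\le1,\ q\ge2 . \tag{5.4}$$
The claim then follows from (5.1) and (3.1). It suffices to consider even integers $q$.

*Step 1: Reduction to critical $n$ and moderate $q$.* Each $\rho_h$ has bounded mean and is a sum of independent variables in $[0,M^4/\lambda]$. By Bernstein's inequality, the event
$$\Omega_1=\{\max_h\rho_h\le\mathfrak C(1+\ell M^4/\lambda)\}$$
has probability $1-O(n^{-2})$. It depends only on the moduli, so (5.3) yields
$$\|Q(a)\mathbf 1_{\Omega_1}\|_{L^q}\le\mathfrak Cq\big(1+M^2\sqrt{\ell/\lambda}\big).$$
For non-critical $n$ this is at most $\mathfrak Cq$, and we take $\Omega=\Omega_1$. For critical $n$ and $q>n^{1/200}$ it also implies (5.4), because $M^2\sqrt\ell\le\mathfrak C(\log q)^\beta$.

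From now on, let $n$ be critical and $q\le n^{1/200}$. Put $\tau=n^{-1/100}$ and
$$\mathcal S=\{t:\max(|\xi_t|,|\eta_t|)>\tau\}.$$
Chebyshev's inequality gives $\mathbb P(t\in\mathcal S)\le\mathfrak C\Delta\tau^{-2}\le p:=n^{-0.47}$. Let $\Omega$ be the intersection of $\Omega_1$ with the event of Lemma 5.2.

Consider the bipartite graph on two copies of $[n]$ that joins $s$ to $t$ if $|a_{t-s}|>\tau$. Its degrees are at most $\tau^{-2}$. Call a left vertex $s$ *active* if $|\xi_s|>\tau$, and a right vertex $t$ active if $|\eta_t|>\tau$. In terms of the subgraph induced by the active vertices, write $Q(a)=Q_0+Q_1+Q_2$, where

- $Q_0$ contains the pairs $(s,t)$ that are not edges of this subgraph;
- $Q_1$ contains its isolated edges;
- $Q_2$ contains the edges in its components with at least three vertices.

*Step 2: Non-edges.* The summands of $Q_0$ are
$$k_{st}=\lambda^{-1/2}a_{t-s}\xi_s\eta_t\mathbf 1\{\min(|a_{t-s}|,|\xi_s|,|\eta_t|)\le\tau\}.$$
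By symmetry, they are centered in each variable separately. For such kernels, Giné et al. (2000, Proposition 2.4) prove
$$\Big\|\sum_{s,t}k_{st}\Big\|_{L^q}\le\mathfrak C\Big[q\Big(\sum_{s,t}\mathbb Ek_{st}^2\Big)^{1/2}+q^{3/2}\sigma+q^2\max_{s,t}\|k_{st}\|_{L^\infty}\Big],$$
where $\sigma^2$ is an almost sure bound for all sums $\sum_t\mathbb E[k_{st}^2\mid\xi_s]$ and $\sum_s\mathbb E[k_{st}^2\mid\eta_t]$. Therefore
$$\|Q_0\|_{L^q}\le\mathfrak C\big(q+q^{3/2}M\sqrt\Delta+q^2\tau M^2\big)\le\mathfrak Cq .$$

*Step 3: Isolated edges.* For $e=(s,t)$, put $x_e=\lambda^{-1/2}a_{t-s}\xi_s\eta_t$, and expand $\mathbb EQ_1^q$. Distinct isolated edges are disjoint, and isolation depends only on the moduli. Hence a term vanishes unless its distinct edges are disjoint and each occurs an even number $j_e$ of times. Dropping the indicators of isolation bounds such a term by $\prod_e\mathbb Ex_e^{j_e}$. Thus, for every $z>0$,
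$$\mathbb EQ_1^q\le q!\,z^{-q}\exp\Big(\sum_{j=2,4,\dots,q}\frac{z^j}{j!}\sum_e\mathbb Ex_e^j\Big).$$
For $j\le q$ we have $\min\{j,\ell\}^{2/\alpha}\le j\psi_n(q)/q$. Lemma 5.1 therefore gives
$$\sum_e\mathbb Ex_e^j\le\lambda^{1-j/2}\big(\mathfrak C\min\{j,\ell\}^{2/\alpha}\big)^j\le\mathfrak C\,j!\,b^{j-2},\qquad b=\frac{\mathfrak C\psi_n(q)}{q\sqrt\lambda}.$$
Taking $z=1/(1+2b)$ yields $\|Q_1\|_{L^q}\le\mathfrak C(q+\psi_n(q)/\sqrt\lambda)$.

*Step 4: Larger components.* Let $W$ be the number of vertices in components of size at least three. Counting embeddings of rooted plane trees shows that the full bipartite graph has at most $2n(4\tau^{-2})^v$ connected vertex sets of size $v$. Vertices are active independently, each with probability at most $p$. Summing over families of disjoint connected sets, we obtain
$$\mathbb E\,n^{W/10}\le\exp\Big(2n\sum_{v\ge3}\big(4\tau^{-2}n^{1/10}p\big)^v\Big)=\exp\Big(2n\sum_{v\ge3}(4n^{-0.35})^v\Big)\le\mathfrak C .$$
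Hence $\mathbb P(W\ge k)\le\mathfrak Cn^{-k/10}$, and
$$\|W\|_{L^q}\le\mathfrak C\sup_{k\ge1}k\,e^{-k\ell/(20q)} .$$
The supremum is at most $\mathfrak Cq/\ell$. Since $2/\alpha\ge1$, it is also at most $\mathfrak C(q/\ell)^{2/\alpha}$. It follows that $M^2\|W\|_{L^q}\le\mathfrak C\psi_n(q)$.

Let $U\subseteq\mathcal S$ be the set of time indices of these $W$ vertices. On $\Omega\cap\{W\le n^{1/20}\}$, the Cauchy–Schwarz inequality and Lemma 5.2 give
$$|Q_2|\le\lambda^{-1/2}M^2\sum_h|a_h|c_U(h)\le\mathfrak C\lambda^{-1/2}M^2W .$$
The event $\{W>n^{1/20}\}$ contributes at most $\mathfrak Cn^2M^2\exp(-\ell n^{1/20}/(10q))=o(1)$ to the $L^q$ norm. Thus $\|Q_2\mathbf 1_\Omega\|_{L^q}\le\mathfrak C(1+\psi_n(q)/\sqrt\lambda)$, which completes the proof of (5.4). $\square$

### 5.2 Approximation by the white noise process

**Lemma 5.4.** *Let Assumption A hold.*

- *(a) For fixed $g\in\mathcal H$, we have $S_n^\circ(g)=O_{\mathbb P}(1)$ and*
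$$S_n(g)=S_n^\circ(g)+\frac{2\pi\widehat g_0}{\sqrt\lambda}\sum_{t=1}^n(\|D_t\|^2-m\Delta)+O_{\mathbb P}\Big(\frac{|\widehat g_0|+|\widehat g_n|}{\sqrt\lambda}\Big)+o_{\mathbb P}(1).$$
- *(b) Let $\lambda\to\infty$. For the classes of Theorem 3.5(a), $\sup_{\mathcal G}|S_n-S_n^\circ|=o_{\mathbb P}(1)$. Under Assumption B and (3.1), $\sup_{\mathcal G}|S_n-S_n^\circ|=o_{\mathbb P}(1+\Lambda_n)$ for every $\mathcal G\in\mathbb G(H)$.*

*Proof.* The sampled state satisfies $X_{t\Delta}=e^{A\Delta}X_{(t-1)\Delta}+N_t$, where
$$N_t=BD_t+\Delta\widetilde N_t,\qquad\widetilde N_t=\int_{(t-1)\Delta}^{t\Delta}\Delta^{-1}(e^{A(t\Delta-u)}-Id_r)B\,dL_u .$$
The vectors $V_t=(D_t^\top,\widetilde N_t^\top)^\top$ are i.i.d., and their coordinates are increments. Summing the recursion gives $\sum_{t=1}^nY_{t\Delta}e^{-it\omega}=\Phi\,(v+b)$, where
$$\Phi=C(Id_r-e^{A\Delta}e^{-i\omega})^{-1},\qquad v=\sum_{t=1}^nN_te^{-it\omega},\qquad b=e^{A\Delta}\big(X_0e^{-i\omega}-X_{n\Delta}e^{-i(n+1)\omega}\big).$$

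Put $z=(e^{i\omega}-1)/\Delta$ and $A_\Delta=(e^{A\Delta}-Id_r)/\Delta$, so that $A_\Delta\to A$. Consider
$$K(\omega)=(\Phi B)^{-1}\Phi=\big(C(z-A_\Delta)^{-1}B\big)^{-1}C(z-A_\Delta)^{-1}.$$
For large $|z|$, this is well defined and equals $K_\infty+O(1/|z|)$, where $K_\infty=(CB)^{-1}C$. For bounded $|z|$, we have $\operatorname{Re}z=-\Delta|z|^2/2\to0$. There $K$ is well defined and bounded by Assumption A(b) and compactness. Consequently,
$$\|K(\omega)-K_\infty\|\le\mathfrak C\min\{1,\Delta/|\omega|\}. \tag{5.5}$$

Since $KN_t=D_t+\Delta K\widetilde N_t$, we have
$$\Sigma(\omega):=\Delta^{-1}K\operatorname{Cov}(N_1)K^*=Id_m+O(\Delta)$$
uniformly in $\omega$. In particular, $f^{(\Delta)}=\frac\Delta{2\pi}(\Phi B)\Sigma(\Phi B)^*$ is invertible. With $P=K^*\Sigma^{-1}K$,
$$\operatorname{tr}\big(I_n(f^{(\Delta)})^{-1}\big)=\frac{(v+b)^*P(v+b)}{n\Delta},\qquad N_s^\top PN_t=\langle D_s,D_t\rangle+\Delta V_s^\top\Theta V_t ,$$
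where $\Theta(\omega)$ is deterministic and uniformly bounded. Both $N_1^\top PN_1$ and $\|D_1\|^2$ have mean $m\Delta$, so $\mathbb E[V_1^\top\Theta V_1]=0$.

The products $\langle D_s,D_t\rangle$ give the first two terms in (a). Four errors remain.

1. The diagonal terms $V_t^\top\Theta V_t$ contribute at most
$$\mathfrak C\|g\|_2\,\Delta\lambda^{-1/2}\Big\|\sum_t(V_tV_t^\top-\mathbb EV_tV_t^\top)\Big\|=\|g\|_2\,O_{\mathbb P}(\sqrt\Delta).$$
2. The off-diagonal terms $V_s^\top\Theta V_t$ contribute $\Delta$ times a fixed number of forms $Q(a(g))$. Here $a(g)$ is the real or imaginary part of the Fourier sequence of an entry of $2\pi g\Theta$. Thus $g\mapsto a(g)$ is linear with norm at most $\mathfrak C$.
3. The term $2\operatorname{Re}b^*Pv$ contributes a fixed number of forms $Z(a(g))$ with maps of the same kind. Each is multiplied by a coordinate of $X_0$ or $X_{n\Delta}$, which is $O_{\mathbb P}(1)$.
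4. By (5.5), the $\mathcal L^2$ norm of $P-K_\infty^\top K_\infty$ is $O(\sqrt\Delta)$. The function $\|K_\infty b\|^2$ contains only the frequencies $0$ and $\pm n$. So $b^*Pb$ contributes at most
$$O_{\mathbb P}(1)\big[(n\Delta)^{-1/2}\|g\|_2+\lambda^{-1/2}(|\widehat g_0|+|\widehat g_n|)\big].$$

The random factors here do not depend on $g$. Part (a) now follows from (5.2). Part (b) follows from Proposition 5.3, because linear contractions do not increase covering numbers. $\square$

### 5.3 Proofs of Theorem 3.2(a) and Theorem 3.5

*Proof of Theorems 3.2(a) and 3.5(a).* In both cases $\lambda\to\infty$. Fix $a_1,\dots,a_k$. The sum $\sum_{h\le k}a_hG_n(h)$ has the martingale differences
$$\lambda^{-1/2}\Big\langle D_t,\sum_{h\le k,\,h<t}a_hD_{t-h}\Big\rangle .$$
Their fourth moments add up to $O(1/\lambda)$. The sum of their conditional variances is $(n\Delta)^{-1}\sum_t\|\sum_ha_hD_{t-h}\|^2$. Its mean tends to $m\sum_ha_h^2$, and its variance is $O(1/(n\Delta))$ by $k$-dependence. The martingale central limit theorem and the Cramér–Wold device give
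$$(G_n(h))_{h\le k}\overset{\mathcal D}\longrightarrow\sqrt m\,(\zeta_h)_{h\le k}.$$

Let $g^{(k)}$ be the $k$-th Fourier partial sum of $g$. By total boundedness, $\delta_k=\sup_{\mathcal G}\|g-g^{(k)}\|_2\to0$. Proposition 5.3 with $\delta=\delta_k$ yields
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb E\sup_{g\in\mathcal G}|S_n^\circ(g-g^{(k)})|=0 .$$
Since $\|S(g)\|_{L^q}\le\mathfrak C\sqrt q\,\|g\|_2$, chaining also shows that the series defining $S$ converges in mean in $\mathcal C(\mathcal G)$. The approximation theorem for weak convergence (Billingsley 1999, Theorem 3.2) now gives $S_n^\circ\overset{\mathcal D}\longrightarrow S$. Lemma 5.4(b) completes the proof. $\square$

*Proof of Theorem 3.5(b).* Pass to a subsequence on which $\lambda$ is bounded. By Lemma 5.4(a), $S_n(\cos)=2\pi G_n(1)+o_{\mathbb P}(1)$. It suffices to show that $\liminf|\mathbb Ee^{iG_n(1)}|>e^{-m/2}$.

Let $n'=\lfloor(n-1)/2\rfloor$. Up to at most one summand, of variance $m/n$,
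$$G_n(1)=\sum_{j=1}^{n'}T_j,\qquad T_j=\lambda^{-1/2}\langle D_{2j},D_{2j-1}+D_{2j+1}\rangle .$$
Given the $D_t$ with odd $t$, the $T_j$ are independent. Write $1+\chi_j$ for the conditional mean of $e^{iT_j}$. The $\chi_j$ are 1-dependent and satisfy
$$|\chi_j|\le\|D_{2j-1}+D_{2j+1}\|^2/(2n\Delta).$$
Hence $n'\mathbb E|\chi_1|$ is bounded and $\sum_j\mathbb E|\chi_j|^2=O(1/(n\Delta))$. It follows that $\prod_j(1+\chi_j)=\exp(n'\mathbb E\chi_1)+o_{\mathbb P}(1)$. By bounded convergence and $n'\mathbb ET_1^2\to m$,
$$|\mathbb Ee^{iG_n(1)}|=\exp\Big(-\frac m2+n'\,\mathbb E\Big[\cos T_1-1+\frac{T_1^2}2\Big]\Big)+o(1).$$

Choose a small open ball around a nonzero point of the support of $\nu$. By (2.1), both $D_2$ and $D_1+D_3$ lie in it with probability at least $\mathfrak c\Delta^2$. On this event, $T_1\ge\mathfrak c/\sqrt\lambda$. Since $\cos x-1+x^2/2\ge\mathfrak c\min\{x^2,x^4\}$, the second term in the exponent is at least $\mathfrak c\min\{1,1/\lambda\}$. This is bounded away from zero. $\square$

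### 5.4 Proof of Theorem 3.2(b)

We first construct a class for a single level of entropy.

**Lemma 5.5.** *Let Assumptions A and B hold with $\alpha<2$. There is a $u_0$ with the following property. For large $n$ with $\lambda\ge1$, and for $u_0\le u\le n^{1/32}$, there is a set $\mathcal F\subset\mathcal H_0$ of at most $e^u$ trigonometric polynomials, containing $0$, whose members satisfy $\|g\|_2\le1$ and $\sup|g|\le u$, such that*
$$\mathbb E\min\Big\{\max_{g\in\mathcal F}S_n^\circ(g),\frac{\psi_n(u)}{\sqrt\lambda}\Big\}\ge\mathfrak c\,\frac{\psi_n(u)}{\sqrt\lambda}-\mathfrak C .$$

*Proof. Step 1: Selecting jumps.* Put $w=\min\{u,\ell\}$ and $y=(w/(16b_2))^{1/\alpha}$. Cover $\mathbb R^m$ by finitely many cones of angular diameter at most $\pi/3$. For $u_0$ large, one of them contains a set $\Gamma\subseteq\{\|x\|>y\}$ with $\nu(\Gamma)\ge e^{-w/8}$. We have $\langle x,x'\rangle\ge y^2/2$ for all $x,x'\in\Gamma$.

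Let $\nu'\le\nu$ be the multiple of $\nu|_\Gamma$ with total mass $\kappa=\lambda^{-1/2}e^{-w/8}$. The assertion concerns only the law of $L$, so we may write
$$D_t=\bar J_t+D_t',\qquad\bar J_t=J_t-\mathbb EJ_t .$$
Here the $J_t$ are the increments of a compound Poisson process with Lévy measure $\nu'$. The $D_t'$ are i.i.d., centered and independent of $J$, with covariance at most $\Delta\,Id_m$. Call $t$ *occupied* if $J_t\neq0$. Sites are occupied independently, with probability of order $\Delta\kappa=n^{-1/2}e^{-w/8}$.

*Step 2: The class.* We define a family $\mathcal U$ of $k$-element subsets of $[n]$.

If $u\le3\ell$, let $k=2$, and let $\mathcal U$ consist of the pairs at distance less than $d=\lceil e^{w/4}\rceil$. A block of $d$ consecutive sites contains two occupied sites with probability at least $\mathfrak c(d\Delta\kappa)^2\ge\mathfrak cd/n$. There are $\lfloor n/d\rfloor$ disjoint blocks.

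If $u>3\ell$, let $k=\lfloor u/\ell\rfloor-1$, and let $\mathcal U$ consist of all $k$-element subsets. The number of occupied sites is binomial with mean at least $\mathfrak cn^{3/8}$, whereas $k\le n^{1/32}$.

In both cases, the event $\mathcal E$ that some $U\in\mathcal U$ is fully occupied has probability at least $\mathfrak c$. Moreover,
$$ky^2\ge\mathfrak c\,\psi_n(u),\qquad k^2e^{-w/16}\le4 . \tag{5.6}$$
For $U\in\mathcal U$ and $h\ge1$, put
$$a_h^U=c_U(h)\Big(\sum_{j\ge1}c_U(j)^2\Big)^{-1/2},\qquad g^U(\omega)=\sum_{h\ge1}a_h^U\cos(h\omega).$$
Then $\|a^U\|_2=1$, $\|a^U\|_1\le k\le u$, and
$$\sum_{s<t,\ s,t\in U}a^U_{t-s}=\Big(\sum_{h\ge1}c_U(h)^2\Big)^{1/2}\ge\binom k2^{1/2}\ge\frac k2 .$$
Let $\mathcal F$ consist of $0$ and all $g^U$. It has at most $d$ elements in the first case and at most $n^k+1$ in the second. Hence $|\mathcal F|\le e^u$.

*Step 3: The lower bound.* On $\mathcal E$, let $a=a^U$ for the first fully occupied $U$ in some fixed order. Otherwise let $a=0$. Thus $a$ depends only on $J$. With
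$$[x,x']=\lambda^{-1/2}\sum_{s<t}a_{t-s}\langle x_s,x'_t\rangle ,$$
we have $\max_{\mathcal F}S_n^\circ\ge2\pi[D,D]$. All terms of $[J,J]$ are nonnegative, so
$$[J,J]\ge\frac{ky^2}{4\sqrt\lambda}\mathbf 1_{\mathcal E}\ge\mathfrak c\,\frac{\psi_n(u)}{\sqrt\lambda}\mathbf 1_{\mathcal E}.$$

It remains to show that $\mathbb E\big|[D,D]-[J,J]\big|\le\mathfrak C$. By the Cauchy–Schwarz inequality and (5.6),
$$\mathbb E\big|[\bar J,\bar J]-[J,J]\big|\le3k\sqrt\lambda\Big(\int\|x\|\,d\nu'\Big)^2\le3mk\sqrt\lambda\,\kappa\le\mathfrak C .$$
Conditioning on $J$ gives $\mathbb E[D',D']^2\le m$. Together with Young's convolution inequality, it also gives
$$\mathbb E[\bar J,D']^2\le\frac{\Delta k^2}\lambda\sum_s\mathbb E\|\bar J_s\|^2=k^2\int\|x\|^2d\nu'\le k^2\Big(\kappa\int\|x\|^4d\nu\Big)^{1/2}\le\mathfrak C .$$
The same bound holds for $[D',\bar J]$. $\square$

*Proof of Theorem 3.2(b).* If $\lambda\not\to\infty$, take $\mathcal G=\{0,\cos\}$ and apply Theorem 3.5(b).

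Now let $\lambda\to\infty$, and pass to a subsequence on which $\Lambda_n$ is bounded away from zero. Necessarily $\alpha<2$. For $j\ge1$, let $\delta_j$ be the Lebesgue measure of $\{2^j\le H<2^{j+1}\}$. Then $\Lambda_n$ is comparable to
$$\lambda^{-1/2}\sum_j\delta_j\psi_n(2^{j-1}).$$
Each fixed term tends to zero. By (3.1), the terms with $2^{j-1}>n^{1/32}$ add up to $O(\lambda^{-1/2})$. We can therefore choose $n_1<n_2<\cdots$ and disjoint finite sets $\mathcal J_i$ with $\min\mathcal J_i\to\infty$, such that $u_0\le2^{j-1}\le n_i^{1/32}$ for $j\in\mathcal J_i$ and
$$\sigma_i:=(n_i\Delta_{n_i}^2)^{-1/2}\sum_{j\in\mathcal J_i}\delta_j\psi_{n_i}(2^{j-1})\ge\mathfrak c\Lambda_{n_i}.$$

For $j\in\mathcal J_i$, let $\mathcal F_j$ be the set of Lemma 5.5 with $n=n_i$ and $u=2^{j-1}$. For all other $j$, let $\mathcal F_j=\{0\}$. Define
$$\mathcal G=\Big\{\sum_{j\ge1}\delta_jg_j:\ g_j\in\mathcal F_j\Big\}.$$
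Since $\sum_j\delta_j2^j\le\int_0^1H$, these series converge uniformly. So $\mathcal G$ is a uniformly bounded class of continuous functions. It lies in the unit ball, because $\sum_j\delta_j=1$.

To bound its entropy, let $2^j\le H(\varepsilon)<2^{j+1}$. Monotonicity of $H$ gives $\sum_{l>j}\delta_l\le\varepsilon$. The sums over $l\le j$ thus form an $\varepsilon$-net, whose cardinality has logarithm at most $\sum_{l\le j}2^{l-1}\le H(\varepsilon)$. Hence $\mathcal G\in\mathbb G(H)$.

Let $\mathcal G_i\subseteq\mathcal G$ consist of the sums over $j\in\mathcal J_i$ only. By linearity,
$$\sup_{\mathcal G_i}S^\circ_{n_i}\ge\Xi_i:=\sum_{j\in\mathcal J_i}\delta_j\min\Big\{\max_{\mathcal F_j}S^\circ_{n_i},\frac{\psi_{n_i}(2^{j-1})}{\sqrt{n_i}\Delta_{n_i}}\Big\}.$$
We have $0\le\Xi_i\le\sigma_i$. Since $\sum_{j\in\mathcal J_i}\delta_j\to0$, Lemma 5.5 gives $\mathbb E\Xi_i\ge\mathfrak c\sigma_i$ for large $i$. Therefore $\mathbb P(\Xi_i\ge\mathfrak c\sigma_i/2)\ge\mathfrak c/2$. By Lemma 5.4(b),
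$$\liminf_{i\to\infty}\mathbb P\Big(\sup_{g\in\mathcal G_i}S_{n_i}(g)\ge\mathfrak c\Lambda_{n_i}\Big)>0 .$$
However, $\sup_{\mathcal G_i}\|g\|_2\to0$ and $S_n(0)=0$. Thus $(S_n)$ is not asymptotically equicontinuous, and it is not tight in $\mathcal C(\mathcal G)$. Its finite-dimensional distributions converge by Theorem 3.5(a). $\square$

## A Appendix

### A.1 Proof of Lemma 5.1

By Assumption B, the $i$-th cumulant of $\xi$ has modulus at most $\Delta(\mathfrak Ci^{1/\alpha})^i$. A set of size $j$ has at most $k^j/k!$ partitions into $k$ blocks. For even $j$, the moment–cumulant formula therefore gives
$$\mathbb E\xi^j\le(\mathfrak Cj^{1/\alpha})^j\sum_{k=1}^j\frac{k^j\Delta^k}{k!}.$$
The sum is always at most $e\,j^j$. If $n$ is critical and $j\le2\ell$, then $e^{j/8}\Delta\le1$. Since $k\le8e^{(k-1)/8}$, the sum is then at most $e\,8^j\Delta$.

Markov's inequality with an even $j\in[\ell,2\ell]$ gives the tail bound in both cases. The moment bound has been shown for $j\le2\ell$. For larger $j$, the truncated moment is at most $M^{j-2}\mathbb E\xi^2$. $\square$

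### A.2 Proof of Lemma 5.2

We use the principle that a set with many additive relations is generated by a small subset, in the spirit of Green (2005).

If $|U_0|=j\le n^{1/20}$, then $U_0+U_0-U_0$ has at most $j^3$ elements. It contains $16j$ points of $\mathcal S$ with probability at most $(j^3n^{-2/5})^{16j}\le n^{-4j}$. There are at most $n^j$ such sets $U_0$. Hence, with probability at least $1-2n^{-3}$,
$$|\mathcal S\cap(U_0+U_0-U_0)|\le16|U_0|\qquad\text{for all }U_0\subseteq[n]\text{ with }|U_0|\le n^{1/20}. \tag{A.1}$$

Assume (A.1), and let $U\subseteq\mathcal S$ with $1\le|U|=k\le n^{1/20}$. For $v\in U$, let $d(v)$ be the number of triples $(x,y,z)\in U^3$ with $x+y-z=v$. We claim that some $v$ has $d(v)\le9\cdot64^3k$.

Suppose not. For fixed $v$, each point occurs in at most $3k$ of these triples. A greedy choice therefore gives $64^3$ pairwise disjoint triples. Let $U_0$ contain each point of $U$ independently with probability $1/64$. Then every $v\in U$ lies in $U_0+U_0-U_0$ with probability at least $1-e^{-1}>1/2$. Taking expectations in (A.1) gives $k/2\le k/4$, a contradiction.

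The additive energy of $U$ counts the solutions of $x+y=z+z'$ in $U^4$. Removing $v$ destroys at most $4d(v)$ of them. Induction on $k$ bounds the energy by $36\cdot64^3k^2$. $\square$

### A.3 Proof of Corollary 3.3

If $\int_0^1H^{2/\alpha}<\infty$, then (3.1) holds and $\Lambda_n=O(\lambda^{-1/2})$. Theorem 3.2(a) applies.

Otherwise, replace $H$ by $\min\{H(\varepsilon),2\varepsilon^{-\alpha/2}\}$. This smaller bound satisfies (3.1). By Cauchy's condensation test, it still has $\int_0^1H^{2/\alpha}=\infty$. Thus $c_n=\int_0^1\psi_n(H)\to\infty$, while $c_n\le\mathfrak C\ell^{2/\alpha-1}$. For $\Delta_n=c_n/\sqrt n$ we have $\Delta_n\to0$, $n\Delta_n^2\to\infty$ and $\Lambda_n=1$. Theorem 3.2(b) applies. $\square$

## References

Bardet, J.-M., Doukhan, P. and León, J. R. (2008). Uniform limit theorems for the integrated periodogram of weakly dependent time series and their applications to Whittle's estimate. *J. Time Ser. Anal.* 29, 906–945.

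Bartlett, M. S. (1955). *An Introduction to Stochastic Processes.* Cambridge University Press.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Bosserhoff, F., Francisci, G. and Stelzer, R. (2026). Estimation of Lévy-driven CARMA models under renewal sampling. arXiv:2603.06062.

Bourgain, J. (1989). Bounded orthogonal systems and the $\Lambda(p)$-set problem. *Acta Math.* 162, 227–245.

Brockwell, P. J., Ferrazzano, V. and Klüppelberg, C. (2012). High-frequency sampling of a continuous-time ARMA process. *J. Time Ser. Anal.* 33, 152–160.

Can, S. U., Mikosch, T. and Samorodnitsky, G. (2010). Weak convergence of the function-indexed integrated periodogram for infinite variance processes. *Bernoulli* 16, 995–1015.

Dahlhaus, R. (1988). Empirical spectral processes and their applications to time series analysis. *Stochastic Process. Appl.* 30, 69–83.

Dahlhaus, R. and Polonik, W. (2009). Empirical spectral processes for locally stationary time series. *Bernoulli* 15, 1–39.

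Dai, G., He, Y., Wang, K. and Zhu, Y. (2025). A note on the improved sparse Hanson–Wright inequalities. arXiv:2505.20799.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer.

Fasen, V. and Fuchs, F. (2013). Spectral estimates for high-frequency sampled continuous-time autoregressive moving average processes. *J. Time Ser. Anal.* 34, 532–551.

Fasen-Hartmann, V. and Mayer, C. (2022). Empirical spectral processes for stationary state space models. arXiv:2202.12589.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser. arXiv:math/0003228.

Green, B. (2005). Counting sets with small sumset, and the clique number of random Cayley graphs. *Combinatorica* 25, 307–326.

He, Y., Wang, K. and Zhu, Y. (2024). Sparse Hanson–Wright inequalities with applications. arXiv:2410.15652.

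Mikosch, T. and Norvaiša, R. (1997). Uniform convergence of the empirical spectral distribution function. *Stochastic Process. Appl.* 70, 85–114.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.

Zhou, S. (2019). Sparse Hanson–Wright inequalities for subgaussian quadratic forms. *Bernoulli* 25, 1603–1639.
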